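# The price of negative correlation in rounding covering integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Harris & Srinivasan showed how to round a fractional solution $\hat x$ of a covering integer program so that every constraint holds, and every set $R$ of variables is chosen with probability at most $\prod_{i\in R}\beta\hat x_i$. Suppose the matrix has entries in $[0,1]$ and column sums at most $\Delta$, and every right-hand side is at least $a$, where $\Delta,a\ge1$ and $a\ge\ln(\Delta+1)$. Their ratio is then $\beta=1+O(\sqrt{\ln(\Delta+1)/a})$.

We determine the least $\beta$ for which such a $0/1$ rounding exists for all $\hat x\in[0,1/\beta]^n$. It is $1+\Theta(\sqrt{\ln(e\Delta^2/a)/a})$ for $a\le\Delta^2$, and $1+\Theta((\Delta/a^2)^{1/3})$ for $a\ge\Delta^2$. Their error term is therefore optimal up to a constant factor for $a\le\Delta^{2-\Omega(1)}$. This includes a range where the integrality gap is polynomially closer to $1$. For fixed $\Delta$, the error term can be improved to order $a^{-2/3}$ and no further, even for totally unimodular matrices.

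The lower bounds hold regardless of running time. The matching upper bounds are existential.

## 1 Introduction

A *covering integer program* (CIP) asks for a vector $x\in\mathbb Z_{\ge0}^n$ of least cost subject to
$$A_k\bullet x\ge a_k\qquad\text{for }k=1,\dots,m,$$
where $A\in[0,1]^{m\times n}$ and the costs are non-negative. A *fractional solution* is a vector $\hat x\in\mathbb R^n_{\ge0}$ satisfying these constraints. Two parameters govern how well $\hat x$ can be rounded:
$$\Delta_1=\max_i\sum_kA_{ki},\qquad a_{\min}=\min_k a_k .$$
We assume that both bounds in use are at least $1$, and write $\gamma=\ln(\Delta_1+1)/a_{\min}$.

Independent rounding [RT] gives an approximation ratio that depends on $m$. Srinivasan [Sri] and Kolliopoulos & Young [KY] obtained ratios that depend instead on the number of non-zero entries in a column. Chen, Harris & Srinivasan [CHS] reached the ratio $1+\gamma+10\ln(1+\sqrt\gamma)$ by partial resampling. Chekuri & Quanrud [CQ] later gave comparable bounds by alteration.

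The algorithm of [CHS] controls joint probabilities as well as expected cost. This property, called *negative correlation* there, is our subject.

**Definition 1.1.** A *$\beta$-rounding* of $\hat x$ is a random vector $x\in\{0,1\}^n$ which satisfies all the covering constraints with probability one, and which has
$$\Pr\Big(\bigwedge_{i\in R}x_i=1\Big)\le\prod_{i\in R}\beta\hat x_i\qquad\text{for all }R\subseteq[n].\tag{1}$$
Let $\beta^*(\Delta,a)$ be the infimum of the values $\beta\ge1$ with the following property: in every CIP with $\Delta_1\le\Delta$ and $a_{\min}\ge a$, every fractional solution $\hat x\in[0,1/\beta]^n$ has a $\beta$-rounding.

Inequality (1) gives Chernoff upper-tail bounds for all non-negative linear objectives [PS], which is how [CHS] handle multi-criteria programs. It is also the *spread* condition from the theory of thresholds [FKNP]. Theorem 6.1 of [CHS], with the parameters and estimates from their Theorem 3.2, shows that
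$$\beta^*(\Delta,a)\le1+\gamma+10\ln(1+\sqrt\gamma)\qquad\text{for }\gamma=\ln(\Delta+1)/a.\tag{2}$$
Their integrality gaps show that this is asymptotically optimal for large $\gamma$. For $\gamma\le1$, their lower bound is of the form $1+\Omega(\gamma)$, against an upper bound of $1+O(\sqrt\gamma)$.

When $a_{\min}$ is much larger than $\Delta_1$, no integrality gap can close this difference. Indeed, if (1) is required only for singletons, then
$$\beta=1+8\sqrt{\Delta_1}/a_{\min}\tag{3}$$
suffices. This follows from the recent solution of the Komlós conjecture by Guo, Fang & Lu [GFL], through the halving method of [LSV] with random signs (see [AS, Appendix A.1]). Bansal [Ban] showed that additive error $2\Delta_1$ in the constraints is compatible with Bernstein's inequality, if a constant factor is lost in the exponent. It is natural to ask whether (1) can likewise be kept while the ratio improves.

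There are known obstructions to exact forms of negative correlation in bipartite rounding. The scheme of [GKPS] guarantees it only among edges sharing a vertex, and Harris [Har] proves a limit on strong negative correlation using a cycle. These results prescribe the marginals. In Definition 1.1 the rounding may use its slack $\beta-1$ in any way, and we know of no earlier lower bound on $\beta^*$ other than integrality gaps.

### 1.1 Our contributions

Our main result determines $\beta^*-1$ up to a constant factor throughout the range $\gamma\le1$.

**Theorem 1.2.** *Let $\Delta,a\ge1$ with $a\ge\ln(\Delta+1)$. Then, with absolute implied constants,*
$$\beta^*(\Delta,a)-1=\begin{cases}\Theta\Big(\sqrt{\dfrac{\ln(e\Delta^2/a)}{a}}\Big)&\text{if }a\le\Delta^2,\\[2ex]\Theta\Big(\dfrac{\Delta^{1/3}}{a^{2/3}}\Big)&\text{if }a\ge\Delta^2.\end{cases}$$

This has three consequences for the bound (2).

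1. For fixed $\kappa>0$ and $\ln(\Delta+1)\le a\le\Delta^{2-\kappa}$, we get $\beta^*=1+\Theta(\sqrt\gamma)$. So partial resampling is optimal up to the constant in front of $\sqrt\gamma$.
2. For $a\ge\Delta^{1+\kappa}$, the error term in (3) is polynomially smaller than $\beta^*-1$. So negative correlation has a cost beyond the integrality gap.
3. For fixed $\Delta$, the optimal error term has order $a^{-2/3}$. This lies strictly between the $a^{-1/2}$ of (2) and the $a^{-1}$ of (3).

The obstruction is present even when there is no integrality gap at all.

**Theorem 1.3.** *There is a constant $c>0$ such that the following holds for infinitely many integers $a$, with $\beta=1+ca^{-2/3}$. There is a CIP whose matrix is totally unimodular, has $0/1$ entries and has at most three ones per column, whose right-hand sides are integers of size at least $a$, and in which some fractional solution $\hat x\in[0,1/\beta]^n$ has no $\beta$-rounding.*

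The instances for these two theorems have some variables with $\hat x_i=1/\beta$. We show that the exponent $2/3$ does not depend on this feature.

**Theorem 1.4.** *There is a constant $c>0$ such that, for all sufficiently large $a$ and all $\zeta>0$, there is a CIP with $\Delta_1\le1$ and $a_{\min}\ge a$ in which some fractional solution $\hat x\in[0,\zeta]^n$ has no $\beta$-rounding for $\beta=1+ca^{-2/3}/\ln^3a$.*

The lower bounds concern inequality (1). They do not rule out better ratios for a scheme that guarantees only expected cost or tail bounds. The upper bounds in Theorem 1.2 construct a distribution, but we do not know how to sample it in polynomial time.

### 1.2 Outline

Section 2 constructs the rounding distribution, and Section 3 chooses its parameters to get the upper bounds.

Section 4 proves the lower bounds of Theorem 1.2, as well as Theorem 1.3. Section 5 proves Theorem 1.4. These two sections do not depend on Sections 2 and 3.

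### 1.3 Notation

We write $[t]=\{1,\dots,t\}$, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. For a set $F$ of variables, $x(F)=\sum_{i\in F}x_i$. The $i^{\text{th}}$ column of $A$ is $A^{(i)}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 The rounding distribution

Fix $A\in[0,1]^{m\times n}$ with $\Delta_1\le\Delta$, a vector $p\in[0,1]^n$, and parameters $\delta\in(0,1]$, $\sigma>0$ and $\omega\ge4$. We assume that at least one of the following conditions holds.

- **(A1)** $8\Delta\le\delta\sigma^2$.
- **(A2)** $\sigma\ge1$ and $175\,\Delta B^2e^{-\omega}\le\delta\sigma^2$, where $B=\exp(\delta\mu/\sigma+2\mu/\sigma^2)$ for some $\mu\ge\max_kA_k\bullet p$.

**Theorem 2.1.** *Under these assumptions, there is a random $x\in\{0,1\}^n$ with $\Pr(\bigwedge_{i\in R}x_i=1)\le\prod_{i\in R}(1+\delta)p_i$ for all $R\subseteq[n]$, such that with probability one*
$$A_k\bullet x\ge(1-\delta)A_k\bullet p-2\omega\sigma\qquad\text{for all }k.$$

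We will reweight independent rounding so that $Ax$ falls in a box, and we place the box where it captures the most weight. Fixing some variables merely translates $Ax$, and translation cannot increase this maximum. So it will be enough to show that deleting a variable barely increases the maximum. Appendix A discusses related arguments.

Let $w=\omega\sigma$, and define
$$V(u)=\frac{\cosh(u/\sigma)}{\cosh\omega},\qquad\varphi(u)=(1-V(u))_+^2 .$$
The function $\varphi$ is continuously differentiable, and is positive exactly on $(-w,w)$. For $|u|\le w/2$ we have $V(u)\le\cosh2/\cosh4$, and so $\varphi(u)\ge1/2$.

Let $Y_i\sim\text{Bernoulli}(p_i)$ be independent. For $S\subseteq[n]$ and $b\in\mathbb R^m$, define
$$U^S=\sum_{i\in S}(Y_i-p_i)A^{(i)},\qquad\Psi_S(b)=\mathbf E\prod_k\varphi(U_k^S-b_k),\qquad\Gamma(S)=\max_b\Psi_S(b).$$
The maximum exists and is positive. Let $\nu_{S,b}$ be the measure with density $\prod_k\varphi(U^S_k-b_k)/\Gamma(S)$ with respect to the law of $Y$. It has total mass at most one.

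Say that $S$ is *good* if
$$\Gamma(S'-\{i\})\le\big(1+\delta p_i(1-p_i)\big)\,\Gamma(S')\qquad\text{whenever }i\in S'\subseteq S.$$

**Proposition 2.2.** *Let $S$ be good, $R\subseteq S$ and $b\in\mathbb R^m$. Then*
$$\nu_{S,b}\Big(\bigwedge_{i\in R}Y_i=1\Big)\le\prod_{i\in R}(1+\delta)p_i,\qquad\nu_{S,b}\Big(\bigwedge_{i\in R}Y_i=0\Big)\le\prod_{i\in R}\big(1-(1-\delta)p_i\big).$$
*Under (A2), we also have $\int e^{\pm U_k^S/\sigma}\,d\nu_{S,b}\le B$ for every $k$.*

*Proof.* Condition on the values of $Y_i$ for $i\in R$. Then $U^S$ is a fixed translate of $U^{S-R}$. So the conditional expectation of the density is at most
$$\Gamma(S-R)/\Gamma(S)\le\prod_{i\in R}\big(1+\delta p_i(1-p_i)\big).$$
This gives the first two bounds.

For the last bound, let $\theta=1/\sigma\le1$ and $\mu'=\sum_{i\in S}A_{ki}p_i\le\mu$. Write
$$e^{\theta A_{ki}Y_i}=1+(e^{\theta A_{ki}}-1)Y_i,\qquad e^{-\theta A_{ki}Y_i}=e^{-\theta A_{ki}}+(1-e^{-\theta A_{ki}})(1-Y_i).$$
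All the coefficients are non-negative. We may therefore multiply over $i\in S$, expand, and apply the first two bounds term by term:
$$\int e^{\theta U^S_k}d\nu_{S,b}\le e^{-\theta\mu'+(1+\delta)\mu'(\theta+\theta^2)},\qquad\int e^{-\theta U^S_k}d\nu_{S,b}\le e^{\theta\mu'-(1-\delta)\mu'(\theta-\theta^2/2)}.$$
Both expressions are at most $B$. ∎

**Lemma 2.3.** *If $S$ is good and $i\notin S$, then $\Gamma(S)\le(1+\delta p_i(1-p_i))\,\Gamma(S\cup\{i\})$.*

*Proof.* Write $U=U^S$. Let $b$ maximize $\Psi_S$, and define
$$b(t)=b-tA^{(i)},\qquad f(t)=\Psi_S(b(t))/\Gamma(S).$$
Then $f(0)=1$ and $f'(0)=0$. We claim that $f''(t)\ge-\delta$ for all but finitely many $t\in[-1,1]$.

For $b'\in\mathbb R^m$, let $\lambda_{k,b'}$ be the measure obtained from $\nu_{S,b'}$ by replacing the factor $\varphi(U_k-b'_k)$ in its density with the indicator of $|U_k-b'_k|<w$. The indicator of $|u|<w$ is at most $2\varphi(u-w/2)+2\varphi(u+w/2)$. Hence
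$$\lambda_{k,b'}\le2\nu_{S,b''}+2\nu_{S,b'''},\tag{4}$$
where $b''$ and $b'''$ are obtained by shifting coordinate $k$ of $b'$ by $\pm w/2$.

On $(-w,w)$ we have $V''=V/\sigma^2$ and $|V'|\le V/\sigma$, so
$$\varphi'^2/\varphi-\varphi''=2V'^2+2(1-V)V''\le2V/\sigma^2.$$
Consider a product $F(t)=\prod_k\varphi(u_k+tA_{ki})$. Wherever $F>0$, we have
$$F''\ge F\cdot(\ln F)''\ge-\frac{2}{\sigma^2}\sum_kA_{ki}^2\,V(u_k+tA_{ki})\prod_{\ell\ne k}\varphi(u_\ell+tA_{\ell i}).$$
The set where $F>0$ is an interval, and $F''=0$ outside its closure. Averaging over $Y$ shows that, with finitely many exceptions,
$$f''(t)\ge-\frac{2}{\sigma^2}\sum_kA_{ki}^2J_k(t),\qquad J_k(t)=\int V(U_k-b_k(t))\,d\lambda_{k,b(t)}.\tag{5}$$
Note that $\sum_kA_{ki}^2\le\Delta$. Also $V\le1$ on the support of the integral, so (4) gives $J_k(t)\le4$. This proves the claim under (A1).

Under (A2), we first locate $b$. Define
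$$I_\pm=\int(1-V(U_k-b_k))\,e^{\pm U_k/\sigma}\,d\lambda_{k,b}.$$
By (4) and Proposition 2.2, both are at most $4B$. By Cauchy–Schwarz and the bound $1-V\ge\varphi$ on $(-w,w)$,
$$I_+I_-\ge\Big(\int\varphi(U_k-b_k)\,d\lambda_{k,b}\Big)^2=1.$$
The optimality condition $\partial\Psi_S/\partial b_k=0$ says that $e^{-b_k/\sigma}I_+=e^{b_k/\sigma}I_-$. It follows that $e^{|b_k|/\sigma}\le\max(I_+,I_-)\le4B$.

For $|t|\le1$ we have $|b_k(t)|\le|b_k|+\sigma$. Using (4) and Proposition 2.2 again,
$$J_k(t)\le2e^{-\omega}e^{|b_k(t)|/\sigma}\int\cosh(U_k/\sigma)\,d\lambda_{k,b(t)}\le32e\,B^2e^{-\omega}.$$
Since $64e<175$, the claim follows from (5) in this case too.

As $f'$ is continuous, the claim gives $f(t)\ge1-\delta t^2/2$ on $[-1,1]$. Therefore
$$\frac{\Gamma(S\cup\{i\})}{\Gamma(S)}\ge p_if(1-p_i)+(1-p_i)f(-p_i)\ge1-\frac{\delta p_i(1-p_i)}2\ge\frac1{1+\delta p_i(1-p_i)}.\qquad∎$$

*Proof of Theorem 2.1.* The empty set is good. By Lemma 2.3 and induction on size, every set is good.

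Let $b$ maximize $\Psi_{[n]}$, and draw $x$ from the probability measure $\nu_{[n],b}$. Proposition 2.2 gives the product bound, and it also gives $\mathbf E[x_i]\ge(1-\delta)p_i$. On the support of this measure, $A_k\bullet x$ is confined to an interval of length $2w$. So it is always at least $\mathbf E[A_k\bullet x]-2w\ge(1-\delta)A_k\bullet p-2w$. ∎

## 3 Upper bounds in terms of $a$ and $\Delta$

*Proof of the upper bounds in Theorem 1.2.* Multiply row $k$ by $a/(A_k\bullet\hat x)\le1$, so that now $A_k\bullet\hat x=a$. Any $x$ with $A_k\bullet x\ge a$ in the new system satisfies the original constraint. Given parameters with $\delta<1$, set
$$\alpha=\frac{1+2\omega\sigma/a}{1-\delta},\qquad\beta=(1+\delta)\alpha,\qquad p=\alpha\hat x.$$
If $\hat x\in[0,1/\beta]^n$ and (A1) or (A2) holds, then Theorem 2.1 gives a $\beta$-rounding.

First suppose that $a\ge\Delta^2$, and let $\rho=(\Delta/a^2)^{1/3}\le1$. Take $\delta=\rho/2$, $\sigma=4\rho a$ and $\omega=4$. Then (A1) holds with equality, and
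$$\beta\le(1+32\rho)(1+2\rho)\le1+98\rho.$$

Next suppose that $a\le\Delta^2$, and let $s=\ln(e\Delta^2/a)\ge1$ and $\rho=\sqrt{s/a}$. If $\rho>1/40$, then (2) with $\gamma\le1$ gives $\beta^*\le9\le1+320\rho$.

Otherwise take $\delta=\rho$, $\sigma=1/\rho$ and $\omega=19s$. Then $\alpha=(1+38\rho)/(1-\rho)\le2$, so we may use $\mu=2a$ and $B=e^{6s}$. Condition (A2) becomes $175\,\Delta\sqrt{s/a}\le e^{7s}$. This holds because $\Delta/\sqrt a\le e^{s/2}$, $\sqrt s\le e^{s/2}$ and $175\le e^{6s}$. We get $\beta\le1+42\rho$. ∎

## 4 Lower bounds on the ratio

We first explain where the exponent $2/3$ comes from. Consider a bipartite graph of average degree $D$ whose degrees vary by much less than $\sqrt D$. It has more matchings than a random graph of the same density, by a factor $1+\Omega(1/D)$ per matching edge. So a distribution on such graphs cannot satisfy (1) unless $\beta-1=\Omega(1/D)$.

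On the other hand, with $\beta=1+\epsilon$, a constraint of size $a$ can control a degree to within about $\epsilon a$. Balancing $\epsilon\approx1/D$ against $\epsilon a\approx\sqrt D$ gives $\epsilon\approx a^{-2/3}$. The dependence on $\Delta$ comes from controlling many graphs with the same constraints.

We will use the following standard estimate, along with the Cauchy–Schwarz bound
$$\mathbf E[Q^2]\le\sqrt{\mathbf E[Q]\,\mathbf E[Q^3]}\qquad\text{for }Q\ge0.\tag{6}$$

**Proposition 4.1.** *Suppose that $x\in\{0,1\}^n$ satisfies (1) with $\beta=1+\epsilon\le2$. Let $c\in[0,1]^n$, $\mu=c\bullet\hat x$ and $Z=c\bullet x-\mu$. Then $\mathbf E[Z]\le\epsilon\mu$. If $G\ge\max(1,\sqrt\mu,\epsilon\mu)$, then $\mathbf E[e^{Z/G}]\le e^3$ and $\mathbf E[Z_+^3]\le6e^3G^3$.*

*Proof.* The first bound is (1) for singletons. Expanding $\prod_i(1+(e^{c_i/G}-1)x_i)$ and using (1) gives
$$\mathbf E[e^{Z/G}]\le\exp\big(\beta\mu(G^{-1}+G^{-2})-\mu/G\big)\le e^3.$$
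The last bound follows from $z_+^3\le6e^z$. ∎

### 4.1 Matchings in nearly regular graphs

For a graph $X$, let $P_X(z)=\sum_Rz^{|R|}$, where $R$ ranges over the matchings of $X$. Let $h(t)=-(1-t)\ln(1-t)$. We quote a theorem of Lelarge, which extends work of Schrijver [Sch], Gurvits and Csikvári [Csi].

**Theorem 4.2** ([Lel, Theorem 3]). *Let $X$ be a finite bipartite graph and $z>0$. Let $y\ge0$ be edge weights with $y(v)=\sum_{j\ni v}y_j\le1$ at every vertex $v$. Then*
$$\ln P_X(z)\ge\sum_{\text{edges }j}\Big(y_j\ln\frac z{y_j}+(1-y_j)\ln(1-y_j)\Big)+\sum_vh(y(v)).$$

**Lemma 4.3.** *Let $D\ge1$ and $\beta\ge1$, and let $N$ be sufficiently large in terms of $D$. Let $X$ be a random subgraph of $K_{N,N}$, with degrees $d_v$, such that:*

- **(B1)** *$X$ always has at least $ND$ edges;*
- **(B2)** *$\mathbf E\sum_v(d_v-D)^2\le ND/200$;*
- **(B3)** *$\Pr(R\subseteq X)\le(\beta D/N)^{|R|}$ for every matching $R$.*

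*Then $\beta>1+\frac1{128D}$.*

*Proof.* Let $z=\frac4{9D}$ and $\Phi=2\ln\frac43-\frac14$. We bound $\mathbf E[P_X(z)]$ from both sides.

By (B3),
$$\mathbf E[P_X(z)]\le\beta^N\sum_{k=0}^N\frac1{k!}\Big(\frac{N!}{(N-k)!}\Big)^2\Big(\frac4{9N}\Big)^k.$$
For $t=3N/4$ we have $1/(N-k)!\le e^tt^{k-N}$. Also $N!\le e\sqrt N(N/e)^N$. Hence
$$\mathbf E[P_X(z)]\le\beta^N(N!)^2e^{2t}t^{-2N}e^{N/4}\le e^2N\beta^Ne^{N\Phi}.\tag{7}$$

By (B2), with probability at least $1/2$ we have $\sum_v(d_v-D)^2\le ND/100$. Fix such an $X$. Call a vertex *heavy* if $d_v>2D$. Delete all edges at heavy vertices, obtaining a graph $X'$ with degrees $d'_v\le2D$.

A heavy vertex has $d_v\le2(d_v-D)^2/D$, so at most $N/50$ edges are deleted. By (B1), $X'$ has $(1+\tau)ND$ edges, where $\tau\ge-\frac1{50D}$.

A heavy vertex has $(d'_v-D)^2=D^2\le(d_v-D)^2$. Any other vertex has $(d'_v-D)^2\le2(d_v-D)^2+4D(d_v-d'_v)$, and each deleted edge meets at most one such vertex. Therefore
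$$\sum_v(d'_v-D)^2\le\frac{ND}{50}+\frac{4ND}{50}=\frac{ND}{10}.$$

Apply Theorem 4.2 to $X'$ with every $y_j=\frac1{4D}$, so that $y(v)\le1/2$. Since $(1-y)\ln(1-y)\ge-y+y^2/2$, the edge terms sum to at least
$$N(1+\tau)\Big(\frac12\ln\frac43-\frac14+\frac1{32D}\Big).$$
On $[0,1/2]$ we have $h''\ge-2$, and so
$$h(t)\ge\tfrac34\ln\tfrac43+(1-\ln\tfrac43)(t-\tfrac14)-(t-\tfrac14)^2.$$
Here $\sum_v(y(v)-\frac14)=N\tau/2$ and $\sum_v(y(v)-\frac14)^2\le\frac N{160D}$. Adding the edge and vertex terms gives
$$\frac{\ln P_X(z)}N\ge\frac{\ln P_{X'}(z)}N\ge\Phi+\frac\tau4+\frac{1+\tau}{32D}-\frac1{160D}\ge\Phi+\frac1{64D}.$$

Comparing with (7), we get $\ln\beta\ge\frac1{64D}-\frac{\ln(2e^2N)}N$. This exceeds $\frac1{128D}$ for large $N$. ∎

### 4.2 The covering instance

We need a small family of sign vectors that detects every error vector. Proposition B.1 gives an absolute constant $C\ge1$ with the following property. For all integers $s,L\ge1$, there is a non-empty family $\mathcal H\subseteq\{-1,1\}^L$ with $2|\mathcal H|+1\le C^sL$ such that
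$$\max_{\xi\in\mathcal H}\xi\bullet r\ge\tfrac12\,u\bullet r\qquad\text{for all }r,u\in\mathbb R^L\text{ with }\|u\|_\infty\le1,\ \|u\|_2^2\le s.\tag{8}$$

**Theorem 4.4.** *There is an absolute constant $\eta>0$ with the following property. Let $s,L,D$ be positive integers such that either $s=1$ and $L\le D$, or $L=sD$. If $1\le a\le D\sqrt{sLD}$, then*
$$\beta^*(C^sL,a)\ge1+\eta/D.$$

*Proof.* Let $\eta\le1/128$ be a small constant to be chosen below. Set
$$\epsilon=\eta/D,\qquad\beta=1+\epsilon,\qquad G=\sqrt{sLD},\qquad T=\lceil\beta a\rceil.$$
Note that $L\le G$ in both cases. Take $N\ge\max(2D,a)$ large enough for Lemma 4.3.

**The instance.** There are $L$ copies of $K_{N,N}$, called *layers*, on a common vertex set. Each edge of each layer is a variable with fractional value $D/N$. Let $d_{v,\ell}$ be the sum of the variables at vertex $v$ in layer $\ell$.

For each vertex $v$ and each $\xi\in\mathcal H$, there is a private set $P_{v,\xi}$ of $T$ *padding* variables, each with fractional value $1/\beta$. The constraints are
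$$x(P_{v,\xi})+\sum_{\ell:\,\xi_\ell=1}d_{v,\ell}\ \ge\ T/\beta+D\cdot\#\{\ell:\xi_\ell=1\}\qquad\text{for all }v,\xi,\tag{9}$$
$$x(\text{layer }\ell)\ge ND\qquad\text{for all }\ell.\tag{10}$$
The fractional solution satisfies these with equality and lies in $[0,1/\beta]^n$. Every right-hand side is at least $a$, and every column sum is at most $2|\mathcal H|+1\le C^sL$.

Suppose that $x$ is a $\beta$-rounding. We will show that some layer contradicts Lemma 4.3.

**Controlling the errors at a vertex.** Fix $v$, and define
$$r_{v,\ell}=d_{v,\ell}-D,\qquad Z=\sum_\ell r_{v,\ell},\qquad\Lambda=\max_{\xi\in\mathcal H}\ \xi\bullet(-r_v).$$
Since $x(P_{v,\xi})\le T$, constraint (9) gives
$$\sum_{\ell:\,\xi_\ell=1}r_{v,\ell}\ge-\epsilon T/\beta\ge-2\epsilon a\ge-2\eta G.$$
The left side equals $(\xi\bullet r_v+Z)/2$, so $\Lambda\le4\eta G+Z$. Taking $u=0$ in (8) shows that $\Lambda\ge0$.

Apply Proposition 4.1 to $Z$. Here $\mu=LD\le G^2$ and $\epsilon\mu=\eta L\le\eta G$. We get $\mathbf E[\Lambda]\le5\eta G$ and $\mathbf E[\Lambda^3]=O(G^3)$. By (6),
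$$\mathbf E[\Lambda^2]=O(\sqrt\eta\,sLD).$$

**Degrees below $D$.** Define $f\in[0,D]^L$ by $f_\ell=(r_{v,\ell})_-$. If $f\ne0$, apply (8) to $-r_v$ with $u=f/\max(\|f\|_\infty,\|f\|_2/\sqrt s)$. This gives
$$\|f\|_2^2\le2\Lambda\max\big(\|f\|_\infty,\ \|f\|_2/\sqrt s\big).$$
If $s=1$, it follows that $\|f\|_2^2\le4\Lambda^2$. If $L=sD$, it follows that $\|f\|_2^2\le4\Lambda^2/s+2D\Lambda$, and in this case $G=L$. Either way,
$$\mathbf E\|f\|_2^2=O(\sqrt\eta\,LD).$$

This holds for every $v$. By averaging, there is a fixed layer $\ell$ with the following property. If $v$ is a uniformly random vertex, independent of $x$, then $r=r_{v,\ell}$ satisfies $\mathbf E[r_-^2]=O(\sqrt\eta\,D)$.

**Degrees above $D$.** Apply Proposition 4.1 to each degree in this layer, with $\mu=D$ and with $\sqrt D$ in place of $G$. We get $\mathbf E[r]\le\eta$ and $\mathbf E[r_+^3]=O(D^{3/2})$. Therefore
$$\mathbf E[r_+]=\mathbf E[r]+\mathbf E[r_-]=O(\eta^{1/4}\sqrt D),$$
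and (6) gives $\mathbf E[r_+^2]=O(\eta^{1/8}D)$.

Choose $\eta$ small enough that $\mathbf E[r^2]\le D/400$. There are $2N$ vertices, so the graph selected in layer $\ell$ satisfies (B2). It satisfies (B1) by (10), and (B3) by (1). Lemma 4.3 gives $\beta>1+\frac1{128D}$, a contradiction.

So $\hat x$ has no $\beta$-rounding, and hence no $\beta'$-rounding for any $\beta'\le\beta$. ∎

*Proof of the lower bounds in Theorem 1.2.* The function $\beta^*$ is non-decreasing in $\Delta$. Dividing all the constraints by $C$ shows that $\beta^*(\Delta,a)\ge\beta^*(C\Delta,Ca)$.

First suppose that $a\ge\Delta^2$. Take $s=1$, $L=\lfloor\Delta\rfloor$ and $D=\lceil(C^2a^2/L)^{1/3}\rceil$. Then $L\le D$ and $Ca\le D\sqrt{LD}$. Theorem 4.4 gives
$$\beta^*(\Delta,a)\ge\beta^*(CL,Ca)\ge1+\eta/D=1+\Omega\big((\Delta/a^2)^{1/3}\big).$$

Next suppose that $a\le\Delta^2$, and let $t=\ln(e\Delta^2/a)$. The previous case, with $\sqrt a$ in place of $\Delta$, gives $\beta^*\ge1+\Omega(a^{-1/2})$. This suffices if $t\le4\ln(4C)$.

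Otherwise take
$$s=\Big\lfloor\frac t{4\ln(4C)}\Big\rfloor\ge1,\qquad D=\lceil\sqrt{a/s}\,\rceil,\qquad L=sD.$$
Since $t\le1+2\ln\Delta\le3a$, we have $s\le a$ and $D\le2\sqrt{a/s}$. Then $D\sqrt{sLD}=sD^2\ge a$, and
$$C^sL\le2C^s\sqrt{sa}\le(4C)^s\sqrt a\le e^{t/4}\sqrt a\le e^{(t-1)/2}\sqrt a=\Delta.$$
Theorem 4.4 gives $\beta^*\ge1+\eta/D=1+\Omega(\sqrt{t/a})$. ∎

*Proof of Theorem 1.3.* Use the instance of Theorem 4.4 with $s=L=1$ and $\mathcal H=\{-1,1\}$, which satisfies (8). We may take $\eta=1/K$ for an integer $K$. For any integer $j\ge1$, set $D=(Kj)^2$ and $a=(Kj)^3$. Then $\beta=1+\eta a^{-2/3}$ and $T=\beta a=a+j$, so all the right-hand sides are integers.

Each edge variable appears in three constraints. Restricted to the edge variables, the non-zero rows form two laminar families: the stars on one side together with the whole edge set, and the stars on the other side. Such a matrix is totally unimodular. The padding variables add unit columns, which preserves this property. ∎

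In particular, this $\hat x$ is a convex combination of feasible $0/1$ vectors. It can be rounded with exactly the right marginals, yet it has no $\beta$-rounding.

## 5 A lower bound for small fractional values

When all entries of $\hat x$ are small, the padding can occasionally absorb a large error. A rounding could exploit this by leaving a few vertices with very low degree. We avoid the difficulty by using many overlapping constraints, so that discarding variables changes the total count by more than it changes the typical signed sum.

*Proof of Theorem 1.4.* Let $C_1$ be a large constant, and set
$$q=\lceil32\ln a\rceil,\qquad a'=(q+1)a,\qquad M=\lceil C_1a^{2/3}q^3\rceil,\qquad\epsilon=\frac1{12M},\qquad\beta=1+\epsilon.$$
We take $a$ large enough that $4\le M\le a$.

**The instance.** There are $J=\lceil a'/M\rceil$ *blocks*. Each variable $i$ in a block has a label $v_i\in\{-1,1\}^q$, and every label occurs equally often. These variables have a common fractional value, which is at most $\zeta$, and their total value in each block is $M$.

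For each block and each $k\in[q]$, let $F_k^+$ and $F_k^-$ be the sets of its variables with $v_{ik}=1$ and $v_{ik}=-1$ respectively. For each such set $F$, add a private set $P$ of padding variables, with values at most $\zeta$ and total value $a'$. Impose the two constraints
$$x(P)\ge a',\qquad x(P)+x(F)\ge a'+M/2.\tag{11}$$
Finally, require the sum of all the labelled variables to be at least $JM$.

The fractional solution is feasible, and the column sums are at most $q+1$. Dividing all the constraints by $q+1$ gives $\Delta_1\le1$ and $a_{\min}\ge a$.

Suppose that $x$ is a $\beta$-rounding. By the final constraint, there is a block whose count $K=\sum_ix_i$ has $\mathbf E[K]\ge M$. From now on all sums range over this block. Define
$$S=\sum_ix_iv_i,\qquad Q=\|S\|_2/\sqrt q.$$

**The second moment of $Q$ is large.** Let $t_{ij}=(v_i\bullet v_j)/q$. For two independent uniform labels, Hoeffding's inequality shows that $(1-2t_{ij})_+$ has mean at most $1+e^{-q/8}$. So (1), applied to pairs, gives
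$$\mathbf E\sum_{i\ne j}x_ix_j(1-2t_{ij})_+\le\beta^2M^2(1+e^{-q/8})\le M^2+M/4+1.$$
On the other hand, $\sum_{i\ne j}x_ix_j(1-2t_{ij})=K^2+K-2Q^2$. Since $\mathbf E[K]\ge M$, we have $\mathbf E[K^2]\ge\mathbf E[(K-M)^2]+M^2$. Therefore
$$2\,\mathbf E[Q^2]\ge\mathbf E[(K-M)^2]+M/2.\tag{12}$$

**The first moment of $Q$ is small.** By (11), we have $(x(F)-M/2)_-\le x(P)-a'$. The right side has mean at most $\epsilon a'$. Also $\mathbf E[x(F)-M/2]\le\epsilon M/2$. It follows that $\mathbf E|x(F)-M/2|\le3\epsilon a'$. Since $S_k=x(F_k^+)-x(F_k^-)$, we get
$$\mathbf E[Q]\le\mathbf E\|S\|_1/\sqrt q\le6\sqrt q\,\epsilon a'=O(q^{3/2}a/M).\tag{13}$$

**Large values of $Q$ come from the count $K$.** Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^q$, of size at most $5^q$. Then $\|S\|_2\le2\max_{u\in\mathcal N}u\bullet S$. For $u\in\mathcal N$, define weights on the block by
$$c_i^u=\frac12\Big(\frac{u\bullet v_i}{\sqrt q}+\frac14\Big)_+\in[0,1].$$
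Hoeffding's inequality gives $2c^u\bullet\hat x\le M(\frac14+e^{-q/32})\le M/4+1$. Let $Y=\max_{u\in\mathcal N}c^u\bullet(x-\hat x)$. For each $u\in\mathcal N$,
$$\frac{u\bullet S}{\sqrt q}\le2c^u\bullet x-\frac K4\le2Y+1+\frac{M-K}4.$$
Hence the variable $Q'=(Q-|K-M|/2)_+$ satisfies both $Q'\le Q$ and $Q'\le4Y_++2$.

Proposition 4.1, with $G=\sqrt M$ and summed over $\mathcal N$, gives $\mathbf E[e^{Y/\sqrt M}]\le5^qe^3$. So $\mathbf E[Q'^3]=O(q^3M^{3/2})$. By (6) and (13),
$$\mathbf E[Q'^2]=O\Big(\sqrt{q^{9/2}aM^{1/2}}\Big)=O(C_1^{-3/4}M).$$
Finally, $2Q^2\le(K-M)^2+4Q'^2$, so (12) implies that $\mathbf E[Q'^2]\ge M/8$. This is a contradiction for $C_1$ sufficiently large. Since $\epsilon=\Theta(a^{-2/3}/\ln^3a)$, the theorem follows. ∎

## A Comparison with the Lovász Local Lemma and discrepancy methods

The induction in Section 2 resembles the usual proof of the Local Lemma. That proof bounds the change in a probability when one bad event is added. Ours bounds the change in the largest weight of a box when one *variable* is added. Passing to an extremal conditioning in order to get a spread measure is also familiar from sunflower arguments [ALWZ].

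Product kernels that vanish quadratically on the boundary of a cube were used by Smirnov & Vershynin (see [GFL, Section 1.2]), and in the proofs of the Komlós conjecture in [GFL, KL]. There the kernel is a probability density that changes little under short translations. Here it reweights independent rounding, and we need a second-order estimate at a maximum of the resulting convolution. The paper [GFL] gives a smaller error in the constraints than Theorem 2.1. By Theorem 1.2, an error that small is incompatible with (1).

## B A technical lemma

The following fact is known in substance from the study of random $\pm1$ polytopes [LPRT]. We include a proof for completeness. It uses the block decomposition of [MS] and a VC-dimension argument in the spirit of [Men].

**Proposition B.1.** *There is an absolute constant $C\ge1$ such that, for all integers $s,L\ge1$, some non-empty family $\mathcal H\subseteq\{-1,1\}^L$ with $2|\mathcal H|+1\le C^sL$ satisfies (8).*

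*Proof.* Fix $r$ and $u$ as in (8). Partition $[L]$ into blocks $I$ with $\|u_I\|_2\le1$, by starting from singletons and merging while possible. At the end, any two blocks have total squared norm greater than $1$, so there are at most $2s$ blocks. By Cauchy–Schwarz, $u\bullet r\le\sum_I\|r_I\|_2$.

Let $\xi$ be a uniformly random sign vector. We have $\mathbf E[(\xi_I\bullet r_I)^4]\le3\|r_I\|_2^4$. By the Paley–Zygmund inequality and symmetry,
$$\Pr\big(\xi_I\bullet r_I\ge\|r_I\|_2/2\big)\ge3/32.$$
The blocks are independent, so the halfspace $\{\xi:\xi\bullet r\ge\frac12u\bullet r\}$ has probability at least $\pi=(3/32)^{2s}$.

Halfspaces in $\mathbb R^L$ have VC-dimension $L+1$. By the $\varepsilon$-net theorem [BEHW], there is a set of $O((L/\pi)\ln(1/\pi))$ sign vectors that meets every halfspace of probability at least $\pi$. Take this set as $\mathcal H$. ∎

## References

[ALWZ] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.

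[AS] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

[Ban] N. Bansal. On a generalization of iterated and randomized rounding. *STOC* 2019. arXiv:1811.01597.

[BEHW] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, 1989.

[CHS] A. Chen, D. G. Harris and A. Srinivasan. Partial resampling to approximate covering integer programs. arXiv:1507.07402. Preliminary version in *SODA* 2016.

[CQ] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. *SODA* 2019.

[Csi] P. Csikvári. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. *Journal of the European Mathematical Society* 19, 2017.

[FKNP] K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194, 2021.

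[GFL] S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[GKPS] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53, 2006.

[Har] D. G. Harris. A note on rounding fractional matchings with constant-factor strong negative correlation. arXiv:2606.07820, 2026.

[KL] S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.

[KY] S. Kolliopoulos and N. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences* 71, 2005.

[Lel] M. Lelarge. Counting matchings in irregular bipartite graphs and random lifts. *SODA* 2017. arXiv:1507.04739.

[LPRT] A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics* 195, 2005.

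[LSV] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7, 1986.

[Men] S. Mendelson. On the geometry of random polytopes. *Geometric Aspects of Functional Analysis*, 2020.

[MS] S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS* 109, 1990.

[PS] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing* 26, 1997.

[RT] P. Raghavan and C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 1987.

[Sch] A. Schrijver. Counting 1-factors in regular bipartite graphs. *Journal of Combinatorial Theory, Series B* 72, 1998.

[Sri] A. Srinivasan. An extension of the Lovász Local Lemma, and its applications to integer programming. *SIAM Journal on Computing* 36, 2006.
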